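# The cost of bypassing obstacles in the Lagrangian relaxation of multiple sequence alignment

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lagrangian relaxation of Althaus and Canzar charges a pairwise alignment for an obstacle only if it aligns two characters inside the obstacle. A bypass graph serves to avoid all other charges. We ask what happens when this graph is removed. For every scoring matrix and all affine gap costs, the bound stays valid and is at least as strong for every choice of multipliers. The time per pair of strings drops from $O(n_sn_t+|\mathcal O|^3)$ to $O(n_sn_t)$.

We then determine how much stronger the bound can be. With scores measured from the alignment that aligns nothing, we compare the pairwise bound, the LP bound without transitivity constraints, and the two Lagrangian bounds. The closure of the set of their possible ratios is a polytope with six vertices. In particular, bypassing loses a factor of at most 2, and this is tight even when the original bound equals the pairwise bound. For linear gap costs we obtain sharp constants and a square-root law. The extremal instances use large alphabets.

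**Keywords** Sequence comparison · Lagrangian relaxation · Mixed cycles · Branch and bound

## 1 Introduction

Exact algorithms for multiple sequence alignment depend on upper bounds that are both tight and cheap to evaluate. We first fix the notation needed to compare such bounds.

Let $s^1,\dots,s^k$ be nonempty strings with $n$ characters in total. An *alignment* assigns to each character $u$ a column $\operatorname{col}(u)$, strictly increasing along each string. Characters in the same column are *aligned*. The set $T$ of aligned pairs between two strings is their *trace*. A *gap* is a maximal run of characters in one of the two strings that are not aligned to the other.

A symmetric matrix assigns a score to each aligned pair, and a gap of length $l$ costs $c_{\rm open}+l\,c_{\rm ext}$, where $c_{\rm open},c_{\rm ext}\ge0$. Throughout the paper we subtract the score of the empty trace. The *weight* of a trace with $g(T)$ gaps is then

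$$w(T)=\sum_{e\in T}w_e-c_{\rm open}\,(g(T)-2),\tag{1}$$

where $w_e$ is the score of the pair $e$ plus $2c_{\rm ext}$. Gap costs are *linear* if $c_{\rm open}=0$. We seek an alignment that maximizes the sum of the weights over all pairs of strings, and denote the maximum by OPT.

The problem is NP-hard (Elias 2003) and contains the maximum weight trace problem (Kececioglu 1993). The simplest upper bound, PUB, is the sum of the pairwise optima (Carrillo and Lipman 1988). Althaus et al. (2006) improve it by a linear program with lifted mixed cycle inequalities, and Althaus and Canzar (2008) dualize these inequalities.

The subproblem of Althaus and Canzar is a pairwise alignment with a set $\mathcal O$ of penalized quadrants, called obstacles. The ordinary dynamic program may overcharge in this problem, because a path can enter an obstacle without aligning anything in it. Their main algorithmic contribution, the bypass graph, removes these charges. It gives a running time of $O(n_sn_t+|\mathcal O|^3)$ for strings of lengths $n_s$ and $n_t$.

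We ask what the bypass graph does for the bound, a question we have not seen raised. Let LP be the linear programming bound, with transitivity dropped as in their relaxation. Let LR be their Lagrangian bound, and let NB be the bound obtained with no bypass. We prove the following.

- The bypass graph can only weaken the bound: $\mathrm{OPT}\le\mathrm{NB}\le\mathrm{LR}$. Without it, each pair takes time $O(n_sn_t)$, and $O(n^3)$ inequalities can replace the exponential family.
- Under affine gap costs, the relations $\frac23\mathrm{PUB}\le\mathrm{LR}\le\mathrm{LP}\le\mathrm{PUB}$ and $\frac12\mathrm{LR}\le\mathrm{NB}\le\mathrm{LR}$ describe the possible ratios of the four bounds completely, up to closure.
- Under linear gap costs, the supremum of LP/LR is $5/4$ and that of LR/NB is $2$. If $\mathrm{LP}=(1-\varepsilon)\mathrm{PUB}$, then $\mathrm{NB}\ge(1-O(\sqrt\varepsilon))\mathrm{PUB}$, and the square root is necessary.
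- There are instances with three strings on which NB is exact, while branching on alignment edges with LR needs exponentially many nodes.

The validity of NB is elementary. Most of the work lies in the comparison of the bounds.

Section 2 recalls the known relaxations and Sect. 3 introduces the new one. Section 4 shows how to evaluate it. Section 5 compares the bounds, using the instances constructed in Sect. 6.

## 2 Previous work

Let $V^i$ be the set of characters of $s^i$, ordered by position. An *edge* $uv$ joins characters of different strings and gives rise to two *arcs* $(u,v),(v,u)\in A_A$. A *positioning arc* leads from a character to its successor. The word "arc" alone always refers to $A_A$.

Two distinct edges between the same strings *conflict* if they cross or share a character, and are *compatible* otherwise. A *clique* is a set of pairwise conflicting edges. For $u\in V^i$ and $v\in V^j$, the *obstacle* of $(u,v)$ is

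$$\mathcal O(u,v)=\{u'v' \mid u'\in V^i,\ v'\in V^j,\ u'\ge u,\ v'\le v\}.$$

The two directions between a pair of strings give the blue and red obstacles of Althaus and Canzar. We put $z_T(u,v)=1$ if the trace $T$ meets $\mathcal O(u,v)$, and $z_T(u,v)=0$ otherwise.

A *mixed cycle* is a directed cycle of arcs and positioning arcs that contains at least one positioning arc. Every closed walk with a positioning arc contains a mixed cycle. We call $f\in[0,1]^{A_A}$ *acyclic* if

$$\sum_{a\in M\cap A_A}(1-f(a))\ge1\qquad\text{for every mixed cycle }M.\tag{2}$$

We refer to $1-f(a)$ as the *length* of $a$. For $f=z$, these are the lifted mixed cycle inequalities.

Given multipliers $\lambda_M\ge0$, put $\Lambda(a)=\sum_{M\ni a}\lambda_M$ and $C_\lambda=\sum_M\lambda_M(|M\cap A_A|-1)$. Althaus and Canzar (2008) compute

$$\mathrm{LR}(\lambda)=C_\lambda+\sum_{i<j}\max_T\Big(w(T)-\sum_a\Lambda(a)z_T(a)\Big),$$

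where $T$ and $a$ range over the traces and arcs between $s^i$ and $s^j$. Their bound is $\mathrm{LR}=\min_{\lambda\ge0}\mathrm{LR}(\lambda)$. The inner maximum is their *extended pairwise alignment problem*; see also Althaus and Canzar (2007). We know of no published improvement of its running time.

The linear program takes a convex combination of traces for each pair, with edge values $x_e$. It requires an acyclic vector $z$ with $z(u,v)\ge x_{uv}+z(u^+,v)$ and $z(u,v)\ge x_{uv}+z(u,v^-)$. Here $u^+$ and $v^-$ denote successor and predecessor, and missing terms are zero. The least solution of these recurrences is

$$h(u,v)=\max\{x(K)\mid K\subseteq\mathcal O(u,v)\text{ is a clique}\}.$$

So the requirement is that $h$ be acyclic.

The order variables and triangle inequalities that we use below are standard for linear and weak orders (Grötschel et al. 1985; Fiorini and Fishburn 2004). Other borrowed ideas are credited where they occur.

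## 3 Outline

A pairwise alignment $\pi$ carries more information than its trace $T$, because it also orders the unaligned characters. Let $w(\pi)=w(T)$. Put $p_\pi(u,v)=1$ if $\operatorname{col}(u)\le\operatorname{col}(v)$, and $p_\pi(u,v)=0$ otherwise. Then

$$p_\pi\ge z_T,\qquad p_\pi(u,v)+p_\pi(v,u)=1+[uv\in T].\tag{3}$$

The first relation holds because an edge $u'v'\in T\cap\mathcal O(u,v)$ gives $\operatorname{col}(u)\le\operatorname{col}(u')=\operatorname{col}(v')\le\operatorname{col}(v)$. We define

$$\mathrm{NB}(\lambda)=C_\lambda+\sum_{i<j}\max_\pi\Big(w(\pi)-\sum_a\Lambda(a)p_\pi(a)\Big),\qquad \mathrm{NB}=\min_{\lambda\ge0}\mathrm{NB}(\lambda).$$

To compare the bounds we use their primal forms. A *fractional solution* is a random alignment for each pair of strings, and its *value* is the sum of the expected weights. It determines the edge probabilities $x_e$ and the vectors $h$, $\bar z=\mathbb E z_T$ and $\bar p=\mathbb E p_\pi$. When $\bar p$ is not needed, we specify only the traces.

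By linear programming duality (Geoffrion 1974), each bound is the largest value of a fractional solution under the following constraint.

| Bound | PUB | LP | LR | NB |
|---|---|---|---|---|
| Constraint | none | $h$ acyclic | $\bar z$ acyclic | $\bar p$ acyclic |

A trace contains at most one edge of a clique, so $h\le\bar z\le\bar p$. Hence

$$\mathrm{NB}\le\mathrm{LR}\le\mathrm{LP}\le\mathrm{PUB}.\tag{4}$$

Following Reinert et al. (1997), we call a mixed cycle *critical* if it enters each string at most once. We write $r$ for its number of arcs.

**Lemma 3.1** *(a) The vector $p$ of an alignment of two or more strings satisfies (2) for all mixed cycles on these strings.*

*(b) A vector $f\in[0,1]^{A_A}$ that is not acyclic violates (2) on a critical cycle. If $f$ is the vector $h$, $\bar z$ or $\bar p$ of a fractional solution, this cycle has $r\ge3$.*

*Proof* (a) If $p=1$ on all arcs of a mixed cycle, the column never decreases along the cycle and increases on a positioning arc. This is impossible.

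(b) Take a violated cycle with the fewest arcs. Suppose that it traverses two separate segments $[u,u']$ and $[v,v']$ of one string, with $u'<v$. Walk along the string from $u$ to $v'$, and return to $u$ along the cycle. This closed walk contains a mixed cycle that uses a proper subset of the arcs, a contradiction.

A critical cycle with $r=2$ involves only two strings. By (a) it is not violated by $\bar p$, and hence not by $h$ or $\bar z$. □

## 4 Solving the subproblem without a bypass

### 4.1 Algorithm

Consider strings $s$ and $t$. Define

$$\beta(l,m)=\sum_{j\ge m}\Lambda(s_l,t_j),\qquad \rho(l,m)=\sum_{i\ge l}\Lambda(t_m,s_i).$$

We charge each arc when its tail is placed. A column that completes the prefixes of lengths $l$ and $m$ therefore pays

- $\beta(l,m)+\rho(l,m)$ if it contains both $s_l$ and $t_m$,
- $\beta(l,m+1)$ if it contains only $s_l$,
- $\rho(l+1,m)$ if it contains only $t_m$.

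As in the method of Gotoh (1982), states record the gaps opened since the last aligned pair: none ($D$), one in $s$ ($H$), one in $t$ ($V$), or both ($B$). Write $c=c_{\rm open}$. Set $D(0,0)=2c$ and give all impossible states the value $-\infty$. The recurrences are

$$\begin{aligned}
D(l,m)&=\max_{S\in\{D,H,V,B\}}S(l-1,m-1)+w_{s_lt_m}-\beta(l,m)-\rho(l,m),\\
H(l,m)&=\max\{D(l-1,m)-c,\ H(l-1,m)\}-\beta(l,m+1),\\
V(l,m)&=\max\{D(l,m-1)-c,\ V(l,m-1)\}-\rho(l+1,m),\\
B(l,m)&=\max\begin{cases}\max\{V(l-1,m)-c,\ B(l-1,m)\}-\beta(l,m+1),\\ \max\{H(l,m-1)-c,\ B(l,m-1)\}-\rho(l+1,m).\end{cases}
\end{aligned}$$

Up to the normalization (1), these are recurrences (3)–(7) of Althaus and Canzar (2008) with the bypass term deleted.

### 4.2 Correctness and complexity

**Theorem 4.1** *For every $\lambda\ge0$ we have $\mathrm{OPT}\le\mathrm{NB}(\lambda)\le\mathrm{LR}(\lambda)$. Given arbitrary real numbers $\Lambda(a)$, the pairwise maximum in the definition of $\mathrm{NB}(\lambda)$ can be computed in time $O(n_sn_t)$.*

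*Proof* Insert the pairwise alignments induced by an optimal multiple alignment into the definition of $\mathrm{NB}(\lambda)$. By Lemma 3.1(a), their total penalty is at most $C_\lambda$. This gives the first inequality, and the second follows from $p_\pi\ge z_T$.

The paths of the dynamic program from $(0,0)$ to $(n_s,n_t)$ correspond to the alignments $\pi$. Each path pays $c$ once per gap, and pays $\Lambda(a)$ once for each arc with $p_\pi(a)=1$. The tables $\beta$ and $\rho$ are suffix sums, so every entry of every table takes constant time. □

### 4.3 Triangles and cycle packings

The algorithm accepts penalties of either sign. We may therefore dualize, instead of (2), the $O(n^3)$ *triangle inequalities*

$$\bar p(u,v)+\bar p(v,y)-\bar p(u,y)\le1\qquad(u,v,y\text{ in three different strings}).\tag{5}$$

Let $\mathrm{NB}^\triangle$ be the resulting bound.

For nonnegative edge weights, let $W=\sum_e w_e$. Let $\nu$ be the maximum of $\sum_M\lambda_M$ over all $\lambda\ge0$ with $\Lambda(u,v)\le w_{uv}$ for every arc. Thus $\nu$ is the value of a fractional packing of mixed cycles in which each edge offers its full capacity *in each direction*.

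**Theorem 4.2** *(a) For a fractional solution, (5) implies that $\bar p$ is acyclic and that the transitivity inequalities $x_{uv}+x_{vy}-x_{uy}\le1$ hold. Hence $\mathrm{OPT}\le\mathrm{NB}^\triangle\le\mathrm{NB}$.*

*(b) For linear gap costs and nonnegative edge weights, $\mathrm{NB}^\triangle=\mathrm{NB}=W-\nu$.*

*Proof* (a) Every multiple alignment satisfies (5). For a fractional solution satisfying (5), let $d=1-\bar p$. Within a string, put $d(u,u')=1$ if $u>u'$, and $d(u,u')=0$ otherwise.

Then $d$ obeys the directed triangle inequality. For three different strings this is (5), and for at most two strings it holds in every alignment. The remainder of a mixed cycle through $(u,u^+)$ therefore has length at least $d(u^+,u)=1$. Adding (5) for $(u,v,y)$ and $(y,v,u)$ and using (3) gives transitivity.

(b) By (3), a fractional solution has value $W-\sum_{(u,v)}w_{uv}(1-\bar p(u,v))$. By duality, $\nu$ is the minimum of $\sum_{(u,v)} w_{uv}(1-f(u,v))$ over all acyclic $f$; lengths above 1 are never needed. So $\mathrm{NB}\le W-\nu$. Applying the next lemma to a minimizer gives $\mathrm{NB}^\triangle\ge W-\nu$. □

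**Lemma 4.3** *For every acyclic $f$ there is a fractional solution that satisfies (5) and has $\bar p\ge f$.*

The first step of the proof adapts the equivalence of the cycle and triangle relaxations for linear orders (Newman and Vempala 2001).

*Proof* Start with the lengths $1-f$. Lower them one at a time, each as far as nonnegativity and (2) permit, and call the result $d$. Every arc with $d>0$ now lies on a *tight* mixed cycle, one of length exactly 1. Three facts follow.

1. $d(u,y)\le d(u,v)+d(v,y)$. Otherwise we could shorten a tight cycle through $(u,y)$.
2. $d(u,v)+d(v,u)\le1$. Otherwise both terms are positive. Deleting the two arcs from their tight cycles and joining the remainders gives a closed walk that contains a positioning arc and has length below 1.
3. $d(u^+,v)$ and $d(u,v^-)$ are at least $1-d(v,u)$. This is (2) for cycles with two arcs.

Fix two strings $s^i,s^j$ and draw $\theta$ uniformly from $(0,1)$, ignoring ties. Call $u\in V^i$ *late* for $v\in V^j$ if $\theta<d(u,v)$, *early* if $\theta>1-d(v,u)$, and *level* otherwise. These cases are exclusive by fact 2. By fact 3 and induction, if $u$ is not early for $v$, then every $u'>u$ is late for $v$, and $u$ is late for every $v'<v$. It follows that if $u$ is not late for $v$, then it is early for every $v'>v$.

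Build an alignment from left to right by comparing the first unplaced characters $u$ and $v$. Place $u$ alone if it is early, $v$ alone if $u$ is late, and both together if they are level. By the implications above, this alignment realizes all the relations. Hence $\bar p=1-d\ge f$, and fact 1 gives (5). □

## 5 Comparing the bounds

In this section we consider instances with $\mathrm{PUB}>0$. The number of strings, the alphabet and the scoring matrix are part of the instance.

### 5.1 Affine gap costs

**Theorem 5.1** *Over all instances with affine gap costs, the closure of the set of triples $(\mathrm{LP},\mathrm{LR},\mathrm{NB})/\mathrm{PUB}$ is*

$$\mathcal R=\{(a,b,c)\mid \tfrac23\le b\le a\le1,\ \ \tfrac b2\le c\le b\}.$$

*Proof* We first show that all triples lie in $\mathcal R$. For each pair, take an optimal trace with probability $2/3$ and the empty trace otherwise. Then $\bar z\le2/3$, so Lemma 3.1 gives $\mathrm{LR}\ge\frac23\mathrm{PUB}$. In view of (4), it remains to prove $\mathrm{NB}\ge\frac12\mathrm{LR}$.

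For a trace $T$ of $s^i$ and $s^j$, let $\pi^{ij}(T)$ be the alignment with trace $T$ that places the characters of $s^j$ first in every stretch without aligned pairs. If $u\in V^i$ is placed no later than $v\in V^j$, then an aligned pair lies weakly between them. Therefore

$$p_{\pi^{ij}(T)}=z_T\quad\text{on }V^i\times V^j.\tag{6}$$

The *blank* alignment places one string entirely before the other, in a uniformly random order. It has weight 0 and $\bar p\equiv\frac12$.

Draw $T$ from an optimal solution for LR. Output $\pi^{ij}(T)$ and $\pi^{ji}(T)$ with probability $1/4$ each, and the blank alignment with probability $1/2$. This halves the value. By (6), the new vector $\bar p$ and the old vector $\bar z$ satisfy

$$1-\bar p(a)\ge\tfrac14+\tfrac14(1-\bar z(a)).\tag{7}$$

A mixed cycle with $r\ge3$ thus has length at least $(r+1)/4\ge1$, so $\bar p$ is acyclic.

For the converse, each of the six vertices of $\mathcal R$ is attained or approached:

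| Vertex | Instances |
|---|---|
| $(1,1,1)$ | two strings |
| $(\frac23,\frac23,\frac23)$ | $AB$, $BC$, $CA$ |
| $(\frac23,\frac23,\frac13)$ | Lemma 6.1 |
| $(1,\frac23,\frac13)$ and $(1,\frac23,\frac23)$ | Lemma 6.4 |
| $(1,1,\frac12)$ | Lemma 6.5 |

The second row uses *identity scoring*: equal symbols score 1, different symbols score 0, and gaps are free. Its three matches lie on one mixed cycle, so $\mathrm{PUB}=3$ and $\mathrm{OPT}=\mathrm{LP}=2$.

It remains to form convex combinations. We may assume that all these instances have $c_{\rm open}=1$ and $c_{\rm ext}=0$. Indeed, if we scale the edge weights of a linear instance by a large factor and then set $c_{\rm open}=1$, its ratios change arbitrarily little.

Unite two such instances over disjoint alphabets, with score $-2$ between the alphabets. Traces between the two parts have weight at most 0. Placing the first part entirely before the second gives length 1 to all arcs leading back. Hence each of the four bounds is additive under this union. Suitable numbers of copies now approximate every convex combination of the vertices. □

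### 5.2 Linear gap costs

**Theorem 5.2** *Let gap costs be linear.*

*(a) $\mathrm{LP}\le\frac54\mathrm{LR}$ and $\mathrm{LP}\le2\,\mathrm{NB}$. Both constants are best possible. For every fixed $k\ge7$, the supremum of $\mathrm{LR}/\mathrm{NB}$ is 2.*

*(b) If $\mathrm{LP}=(1-\varepsilon)\mathrm{PUB}$, then $\mathrm{NB}\ge(1-2\sqrt{3\varepsilon})\mathrm{PUB}$. There are instances with three strings and arbitrarily small $\varepsilon>0$ for which $\mathrm{LR}\ge(1-\varepsilon)\mathrm{PUB}$ and $\mathrm{NB}=\mathrm{OPT}=(1-\sqrt{\varepsilon/2})\mathrm{PUB}$.*

The proof uses the standard decomposition of a weighted partial order by height (compare Stanley 1986).

**Lemma 5.3** *Let $x\ge0$ be defined on the edges between $s^i$ and $s^j$, with $x(K)\le1$ for every clique $K$. There is a random trace $T^{ij}$ with edge probabilities $x$ and with $\bar z=h$ on $V^i\times V^j$.*

*Proof* Give the edge $uv$, with $u\in V^i$, the interval $(h(u,v)-x_{uv},\,h(u,v)]\subseteq(0,1]$. Every other edge $u'v'\in\mathcal O(u,v)$ has $h(u',v')\le h(u,v)-x_{uv}$, so conflicting edges have disjoint intervals. Select the edges whose intervals contain a uniform $\theta\in(0,1]$. They form a trace, which can meet $\mathcal O(u,v)$ only if $\theta\le h(u,v)$. □

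*Proof of Theorem 5.2* Splitting a column into two does not increase $h$, $\bar z$ or $\bar p$. Replacing negative edge weights by zero therefore changes none of the four bounds, and we assume $w_e\ge0$. Let $x$ and $h$ belong to an optimal solution for LP. Every fractional solution with edge probabilities $x$ has value LP.

(a) Use $T^{ij}$ and $T^{ji}$ with probability $2/5$ each, and the empty trace otherwise. The value is $\frac45\mathrm{LP}$, and $1-\bar z\ge\frac15+\frac25(1-h)$. A mixed cycle with $r\ge3$ has length at least $(r+2)/5\ge1$. Hence $\mathrm{LR}\ge\frac45\mathrm{LP}$.

Next use $\pi^{ij}(T^{ij})$ and $\pi^{ji}(T^{ji})$ with probability $1/4$ each, and the blank alignment otherwise. Then (7) holds with $h$ in place of $\bar z$, so $\mathrm{NB}\ge\frac12\mathrm{LP}$. Lemmas 6.1 and 6.2 prove the tightness claims.

(b) Put $\delta_{uv}=1+x_{uv}-h(u,v)-h(v,u)$. Then $1-\delta_e$ is the largest value $x(K)$ of a clique containing $e$. So the vector $x_e/(1-\delta_e)$, taken on the support of $x$, sums to at most 1 on every clique. By Lemma 5.3 its weight is at most PUB, and therefore

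$$\sum_{e:\,x_e>0}w_ex_e\frac{\delta_e}{1-\delta_e}\le\varepsilon\,\mathrm{PUB}.$$

Fix $\eta\in(0,1)$ and call $e$ *good* if $\delta_e\le\eta$. The other edges contribute at most $(1/\eta-1)\varepsilon\,\mathrm{PUB}$ to LP. The good edges thus contribute at least $(1-\varepsilon/\eta)\mathrm{PUB}$.

Let $\bar p$ belong to the equal mixture of $\pi^{ij}(T^{ij})$ and $\pi^{ji}(T^{ji})$. By (3) and (6),

$$\bar p(u,v)=\tfrac12\big(h(u,v)+1+x_{uv}-h(v,u)\big)=h(u,v)+\delta_{uv}/2.$$

Let $\gamma=1/(1+3\eta)$. Put $f=\gamma\bar p+(1-\gamma)/2$ on the arcs of good edges, and $f=0$ elsewhere.

We claim that $f$ is acyclic. It suffices to consider critical cycles of good edges. For $r=2$ the length is at least $\gamma+(1-\gamma)=1$. For $r\ge3$ it is at least

$$\gamma(1-r\eta/2)+r(1-\gamma)/2=\gamma(1+r\eta)\ge1.$$

By Lemma 4.3 and (3), there is a solution for NB in which every good edge $uv$ has probability at least $f(u,v)+f(v,u)-1=\gamma x_{uv}$. Hence

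$$\mathrm{NB}\ge\frac{1-\varepsilon/\eta}{1+3\eta}\,\mathrm{PUB}.$$

Take $\eta=\sqrt{\varepsilon/3}$, or let $\eta\to0$ if $\varepsilon=0$. The instances with three strings are those of Lemma 6.6, with $\varepsilon=1/(2(t+1)^2)$. □

## 6 Extremal instances

### 6.1 Seven strings

By Theorem 4.2, NB is small when almost every edge lies on a short mixed cycle in each direction. We arrange this along the classical triangulation of the torus on $\mathbb Z_k$ with differences 1, 2 and 3.

**Lemma 6.1** *Fix $k\ge7$. There are instances with $k$ strings and identity scoring such that, as $N\to\infty$, $\mathrm{PUB}=3kN^3$, $\mathrm{LP}\sim\mathrm{LR}\sim2kN^3$, $\mathrm{NB}\sim kN^3$ and $\mathrm{OPT}\ge(k-1)N^3$.*

*Proof* Order $\mathbb Z^2$ lexicographically. Let $\tau(a,b)=(a,b+1)$ and

$$f_1(a,b)=(a+1,b),\quad f_2(a,b)=(a,b-6a),\quad f_3(a,b)=(a+1,b-6a-3).$$

These are order-preserving bijections that commute with $\tau$. They satisfy $f_2f_1=\tau^{-3}f_3$ and $f_1f_2=\tau^3f_3$.

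Let $X=\{1,\dots,N\}\times\{1,\dots,N^2\}$. For $i\in\mathbb Z_k$, $d\in\{1,2,3\}$ and $\xi\in X$, create a symbol $(i,d,\xi)$. It occurs in $s^i$ at *place* $\xi$ and in $s^{i+d}$ at place $f_d\xi$. Each string lists its symbols by place, with ties broken arbitrarily.

As $k\ge7$, the pairs $\{i,i+d\}$ are distinct. The common symbols of each pair appear in the same order in both strings, so $\mathrm{PUB}=W=3kN^3$. Pairwise alignments along the path $0,1,\dots,k-1$ can be merged, which gives the bound on OPT.

Call the arc of $(i,d,\xi)$ that leaves $s^i$ *forward*, and the other one *backward*. Consider two sequences of arcs:

- I: $(i,1,\xi)$ forward, $(i+1,2,\tau f_1\xi)$ forward, $(i,3,\tau^{-1}\xi)$ backward;
- II: $(i,3,\xi)$ forward, $(i+2,1,\tau^{-2}f_2\xi)$ backward, $(i,2,\tau^{-1}\xi)$ backward.

In both, if an arc ends at place $\zeta$, then the cyclically next arc starts at place $\tau\zeta$ of the same string. So both are mixed cycles whenever their symbols exist. This is the case for $\xi=(a,b)\in X$ with $a<N$ and $6N+3\le b<N^2$.

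These $2k(N^3-O(N^2))$ cycles share no arc, so Theorem 4.2(b) gives $\mathrm{NB}\le kN^3+O(N^2)$. The cycles of type I share no edge, and $x_{uv}\le h(u,v)$, so $\mathrm{LP}\le2kN^3+O(N^2)$. The inequalities proved in Sect. 5.1 give the matching lower bounds. □

### 6.2 A frame of triangles

The next constructions share a frame, taken from a triangular embedding of $K_{q,q,q}$ (compare White 1969). All characters are different symbols, so edge weights can be chosen freely.

Index the strings by $\mathbb Z_3\times\mathbb Z_q$, with $q\ge2$. The first coordinate is the *class*, and strings of different classes are *neighbors*. There are $3q^2$ pairs of neighbors. All other pairs will have maximum weight 0 and will use the empty trace.

Take the directed triangle $(0,a)\to(1,b)\to(2,c)\to(0,a)$ if $a+b+c=0$, and its reverse if $a+b+c=1$. Every ordered pair of neighbors lies on exactly one of these $2q^2$ triangles.

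At a string $i$, map $j$ to $j'$ if $j\to i\to j'$ lies on a triangle. This map is a single cycle on the neighbors of $i$. For example, at $(0,a)$ it is $(2,c)\mapsto(1,-a-c)\mapsto(2,c+1)$. Cut the cycle to obtain a linear order of the neighbors, and discard the triangle at the cut. At least $2q^2-3q$ triangles remain.

A *frame zone* of $s^i$ consists of one block $b^0_{ij}b^1_{ij}b^2_{ij}b^3_{ij}$ for each neighbor $j$, in this linear order. Put $a_{ij}=(b^1_{ij},b^2_{ji})$. The three arcs of each remaining triangle lie on a mixed cycle with no other arc. Thus every acyclic $f$ satisfies

$$\sum_{\{i,j\}}\big(f(a_{ij})+f(a_{ji})\big)\le4q^2+3q,\tag{8}$$

where the sum is over pairs of neighbors. The arcs $a_{ij}$ and $a_{ji}$ cannot both have $p_\pi=0$, since this would give $\operatorname{col}(b^1_{ij})>\operatorname{col}(b^2_{ji})>\operatorname{col}(b^1_{ji})>\operatorname{col}(b^2_{ij})$. Therefore

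$$p_\pi(a_{ij})+p_\pi(a_{ji})-1\ \ge\ [\,T\text{ meets both }\mathcal O(a_{ij})\text{ and }\mathcal O(a_{ji})\,].\tag{9}$$

We will also use the following fact. If a function $\varphi$ is nondecreasing along each string, then $\varphi(u)-\varphi(v)$ has a nonnegative sum over the arcs $(u,v)$ of any mixed cycle.

**Lemma 6.2** *There are instances with free gaps for which $\mathrm{LP}\ge5q^2$ and $\mathrm{LR}\le4q^2+3q$.*

*Proof* Each string $s^i$ is a frame zone followed by a *right zone*, which has one character $R_{ij}$ for each neighbor $j$. The edges

$$e_0=b^1_{ij}b^1_{ji},\quad e_1=b^2_{ij}R_{ji},\quad e_2=b^2_{ij}b^2_{ji},\quad e_3=R_{ij}b^2_{ji}$$

have weight 1, and all others have weight 0. The last three form a clique, and $e_0$ is compatible with each of them. Each of the four edges lies in $\mathcal O(a_{ij})$ or $\mathcal O(a_{ji})$, and $e_0$ lies in both. So $w(T)\le z_T(a_{ij})+z_T(a_{ji})$, and (8) bounds LR.

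Now choose uniformly among $\{e_0,e_1\}$, $\{e_0,e_3\}$ and $\{e_2\}$. The value is $5q^2$. We have $h(u,v)\le2/3$ unless $v$ is in the right zone, and $h(u,v)\le1/3$ if $u$ is in the right zone. With $\varphi$ the indicator of the right zones, this gives

$$1-h(u,v)\ge\tfrac13\big(1+\varphi(u)-\varphi(v)\big).$$

Mixed cycles thus have length at least $r/3$, and $h$ is acyclic by Lemma 3.1. □

### 6.3 Using gap opening costs

Let $c_{\rm open}=1$ and $c_{\rm ext}=0$. Two compatible edges *touch* in a string if their ends in that string are consecutive. A *rod* is an increasing sequence of at least two edges in which successive edges touch in exactly one string.

**Lemma 6.3** *Suppose that a pair of strings is given edge-disjoint rods that avoid the first and last characters. Suppose also that compatible rod edges touch only when they are successive in a rod. Then there are edge weights such that $w(T)$ is at most the number of rods contained in $T$, with equality if $T$ is a union of rods.*

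*Proof* Give weight 2 to the two end edges of each rod and weight 1 to its inner edges. Make all other weights so negative that any trace using one of them has negative weight.

A trace of rod edges with $t$ touching pairs has $2|T|+2-t$ gaps. By (1), its weight is $\sum_{e\in T}(w_e-2)+t$. A maximal piece of a rod in $T$, with $m$ edges of which $j$ are end edges, contributes $-(m-j)+(m-1)=j-1$. This is 1 for a whole rod and at most 0 otherwise. □

**Lemma 6.4** *There are instances with $\mathrm{PUB}=\mathrm{LP}=3q^2$, $\mathrm{LR}\le2q^2+\frac32q$ and $\mathrm{NB}\le q^2+3q$. There is also an instance with three strings for which $\mathrm{PUB}=\mathrm{LP}=3$ and $\mathrm{LR}=\mathrm{OPT}=2$.*

*Proof* Each string $s^i$ consists of a left zone with characters $L_{ij}$, a frame zone, and a right zone with characters $R_{ij}$. The left zone starts with a dummy character, and the right zone ends with one. Neighbors $i,j$ receive the rods

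$$\{L_{ij}b^1_{ji},\ R_{ij}b^2_{ji}\}\qquad\text{and}\qquad\{b^1_{ij}L_{ji},\ b^2_{ij}R_{ji}\},$$

weighted by Lemma 6.3. The two $L$-edges cross, the two $R$-edges cross, and there are no other conflicts. Hence $\mathrm{PUB}=3q^2$.

Each rod meets both $\mathcal O(a_{ij})$ and $\mathcal O(a_{ji})$. So $w(T)$ is at most $\frac12(z_T(a_{ij})+z_T(a_{ji}))$, and at most the left side of (9). Now (8) gives the bounds on LR and NB.

Choose each rod with probability $1/2$, and let $\varphi=0,1,2$ on the three zones. If $h(u,v)=1$, then $\mathcal O(u,v)$ contains both $L$-edges or both $R$-edges, which forces $\varphi(u)<\varphi(v)$. If $\varphi(u)-\varphi(v)=2$, then $h(u,v)=0$. Consequently

$$1-h(u,v)\ge\tfrac14\big(1+\varphi(u)-\varphi(v)\big).$$

A mixed cycle with $r\ge3$ has length at least $3/4$. Its length is a multiple of $1/2$, so it is at least 1. Hence $\mathrm{LP}=\mathrm{PUB}$.

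For the second instance, use a frame consisting of one directed triangle. The same argument gives $\mathrm{LP}=\mathrm{PUB}=3$, and $w(T)\le z_T(a_{ij})$ gives $\mathrm{LR}\le2$. Rods of two different pairs share no character and can be realized together, with no other aligned pair. So $\mathrm{OPT}\ge2$. □

In the fractional solutions of Lemmas 6.2 and 6.4, each character has edges of positive probability to at most one other string. These separations of LP from LR therefore persist if transitivity is added to LP.

**Lemma 6.5** *There are instances with $\mathrm{PUB}=\mathrm{LR}=6q^2$ and $\mathrm{NB}\le3q^2+9q$.*

*Proof* Each string consists of zones $Z_1Y_1Z_2Y_2Z_3$ between two dummy characters, which we count as zones of their own. Each $Y_m$ has three characters, named $1,2,3$. Each $Z_m$ has the form $\alpha\,\alpha'F\,\omega'\omega$, where $F$ is a frame zone.

Let the class of $j$ be the class of $i$ plus one. We write edges as pairs, with the character of $s^i$ first. For $m=1,2$ define the rods

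$$\begin{aligned}
P_m:&\quad (b^2_{ij},b^1_{ji}),\ (b^3_{ij},\omega'),\ (\omega,\omega)\ \text{ in }Z_m,\ \text{ then }(1,2)\text{ in }Y_m;\\
Q_m:&\quad (3,2)\text{ in }Y_m,\ \text{ then }(\alpha,\alpha),\ (b^0_{ij},\alpha'),\ (b^1_{ij},b^1_{ji})\ \text{ in }Z_{m+1}.
\end{aligned}$$

Apart from the links within rods, the only consecutive characters in use are $b^1_{ij}$ and $b^2_{ij}$ in $Z_2$. Their edges conflict, so Lemma 6.3 applies. In the list $P_1,Q_1,P_2,Q_2$, successive rods share a character and all other pairs of rods are compatible. Hence $\mathrm{PUB}=6q^2$.

Each rod has an edge that lies in both $\mathcal O(a_{ij})$ and $\mathcal O(a_{ji})$ for the frame zone it visits. Compatible rods visit different frame zones. So $w(T)$ is at most the left side of (9), summed over the three frame zones. By (8), $\mathrm{NB}\le3(q^2+3q)$.

Now choose uniformly among $P_1\cup P_2$, $P_1\cup Q_2$ and $Q_1\cup Q_2$. The value is PUB. Suppose that $\bar z$ violates (2) on a critical cycle with $r\ge3$. Then $\bar z>0$ on all arcs of the cycle, so they join neighbors. Every rod edge has both ends in the same zone, so none of these arcs leads to an earlier zone. The cycle therefore stays in one zone, and only the edges of that zone affect its length.

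Each $Z_m$ is met by only two of the three traces. So $\bar z\le2/3$ there, and the cycle cannot lie in $Z_m$.

In $Y_1$, the edge $(1,2)$ has probability $2/3$ and the edge $(3,2)$ has probability $1/3$. Among the arcs with $\bar z>0$, those of length 0 and those that lower the position are as follows.

| Class change | Arcs $u\to v$ of length 0 | Lowering arc |
|---|---|---|
| $+1$ | $u=1,\ v\ge2$ | $3\to2$, of length $2/3$ |
| $-1$ | $u\le2,\ v=3$ | $2\to1$, of length $1/3$ |

All lengths are multiples of $1/3$, so the cycle has at most two arcs of positive length. It therefore has an arc of length 0. This arc and a positioning arc together raise the position by at least 2. The cycle must thus have two lowering arcs, both $2\to1$, and exactly one further arc.

The class changes sum to zero modulo 3, so the third arc also has class change $-1$. It has length 0 and hence ends at position 3. No arc of the cycle leads down from there, a contradiction.

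Reflecting the positions and reversing the cycle reduces the case of $Y_2$ to that of $Y_1$. Hence $\bar z$ is acyclic. □

### 6.4 Three strings and branch-and-bound

**Lemma 6.6** *Under identity scoring, the strings*

$$s^1=A_1B_1C_1\cdots A_tB_tC_t,\quad s^2=D_tB_tD_{t-1}\cdots D_1B_1D_0,\quad s^3=D_0A_1C_1D_1\cdots A_tC_tD_t$$

*have $\mathrm{PUB}=2t+2$, $\mathrm{LR}\ge2t+2-\frac1{t+1}$ and $\mathrm{NB}=\mathrm{OPT}=2t+1$.*

*Proof* Identify each symbol with its edge, so that $W=4t+1$. The $B$-edges form a clique, as do the $D$-edges. This gives PUB. All $A$- and $C$-edges can be realized together with $B_1$, so $\mathrm{OPT}\ge2t+1$.

For each $j\ge1$, the edges $B_j,D_{j-1},A_j$ form a mixed cycle through the strings $1,2,3$. The edges $B_j,C_j,D_j$ form one through the strings $2,1,3$. These $2t$ cycles share no arc, so $\mathrm{NB}\le2t+1$ by Theorem 4.2(b).

For LR, take all $A$- and $C$-edges, and give each $B$- and $D$-edge probability $1/(t+1)$. A critical cycle with $r=3$ enters $s^2$ at some $v$ and leaves it at some $v'\ge v$. The $B$'s up to $v$ and the $D$'s from $v'$ on number at most $t+1$ together. The same holds with $B$ and $D$ exchanged. So the two arcs at $s^2$ already have total length at least 1. □

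Thus LR can close an arbitrarily small fraction of the gap between PUB and OPT while NB closes all of it. The usual argument with disjoint copies (see Basu et al. 2023) gives a lower bound for branch-and-bound.

**Corollary 6.7** *Concatenate $m$ copies of the instance with $t=1$, over disjoint alphabets. Then $\mathrm{NB}=\mathrm{OPT}=3m$. Consider any branch-and-bound tree that branches on edge variables and closes a node only when LR, subject to the fixed variables, is below $\mathrm{OPT}+1$. It has at least $(3/2)^{m-1}$ leaves.*

*Proof* The cycles above give $\mathrm{NB}\le5m-2m$. There are $3^m$ solutions of weight $3m$ that realize, in each copy, the edges $A_1$ and $C_1$, one of $B_1,D_0,D_1$, and nothing else.

Take a leaf that contains one of these solutions. Suppose that in two copies none of $B_1,D_0,D_1$ is fixed. In those copies, substitute the fractional solution of Lemma 6.6. This respects all fixed variables. It is acyclic, because a cycle with $\bar z>0$ on all arcs stays in one copy. Its value is $3m+1$, so the leaf could not have been closed.

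Hence one of the three variables is fixed in at least $m-1$ copies. The leaf therefore contains at most $3\cdot2^{m-1}$ of the $3^m$ solutions. □

### 6.5 Unit edit costs

A strict improvement does not require a specially chosen scoring matrix or a large alphabet.

**Proposition 6.8** *Let mismatches, insertions and deletions cost 1. Take $s^1=XBXDX$, $s^2=ABCDA$ and $m$ copies of $s^3=CDABC$. For all sufficiently large $m$, $\mathrm{NB}=\mathrm{OPT}\le\mathrm{LR}-\frac12$.*

*Proof* Here $w_e=2$ for a match and $w_e=1$ otherwise. Call the difference of the positions of an edge its *offset*. All matches of $s^3$ with $s^1$ or $s^2$ have offset $\pm2$. A trace containing such an edge has at most three edges, and it cannot contain both offsets.

So the diagonal is the only optimal trace of $s^1,s^3$, with weight 5. The optimal traces of $s^2,s^3$ are the two full shifts by $\pm2$, with weight 6. Put $C=10\binom m2+11m$. Aligning $s^1$ and all the copies diagonally, and shifting $s^2$, gives $\mathrm{OPT}\ge C+3$.

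Consider the polytope of fractional solutions on $s^1,s^2,s^3$ that satisfy (5). Let $F$ be the weight of the two pairs containing $s^3$, and let $G$ be the weight of the pair $s^1,s^2$. For large $m$, the function $mF+G$ is maximized at a vertex that maximizes $F$, that is, with $F=11$.

At such a vertex, $s^1$ and $s^3$ are aligned diagonally. By transitivity they have the same edge probabilities towards $s^2$. These are a mixture of the two shifts, so $G=3$. Averaging over the copies of $s^3$ and using Theorem 4.2(b) gives $\mathrm{NB}=\mathrm{NB}^\triangle\le C+3$.

For LR, align $s^1$ and the copies diagonally. Between $s^2$ and each copy, use each shift with probability $1/2$. Between $s^1$ and $s^2$, use the diagonal (of weight 7) and the empty trace with probability $1/2$ each. The value is $C+\frac72$.

A violated critical cycle would have $\bar z=1$ on all arcs, except possibly one with $\bar z=1/2$. Its arcs away from $s^2$ do not lower the position. If it visits $s^2$, then one of its two arcs there raises the position by at least 2, and the other lowers it by at most 2. Since the cycle also has a positioning arc, it cannot close. □

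## 7 Conclusion

The charges that the bypass graph removes are legitimate, because a multiple alignment must also order its unaligned characters. Keeping them reduces the subproblem to an ordinary quadratic dynamic program and never weakens the bound. With scores measured from the empty alignment, the gain can approach a factor of 2 and cannot exceed it.

These are worst-case results, and we have run no experiments. The gain on protein benchmarks, and the effect on the convergence of the subgradient method, remain to be measured. We also leave open the supremum of LR/NB for $3\le k\le6$ and the best constant in Theorem 5.2(b).
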